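# On the non-existence of common first best tolls with multiple user classes and elastic demand: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common money tolls are considered in networks with elastic demand and user classes that differ in value of time (VOT). Clark, Sumalee, Shepherd and Connors showed, through four lemmas, that such tolls cannot in general support the time unit system optimum as a user equilibrium. We obtain their result from two elementary changes to the optimal flow and one line of algebra. Suppose that travel times have positive derivative at positive flows, and that inverse demands are continuous at positive demands. Then no common tolls support an optimum at which two classes with different VOT travel between the same origin and destination. The conditions on the derivative and on the two classes are implicit in the original proof, and small examples show that neither can be omitted. Our proof needs no multipliers, convexity or uniqueness results.

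## 1. Introduction

Road pricing schemes are often judged against the benefit that could be obtained if every link were tolled. When users differ in their value of time (VOT), the optimal tolls depend on whether benefit is counted in time or in money (Mayet and Hansen, 2000; Yang and Huang, 2004). In time units, marginal cost pricing asks each class to pay a different sum for the same link. An operator cannot observe VOT, so it is natural to ask whether tolls common to all classes can produce the same flows.

With fixed demand they can. This was shown by Cole *et al.* (2003) for one origin-destination (OD) pair, and for general networks by Yang and Huang (2004), Fleischer *et al.* (2004) and Karakostas and Kolliopoulos (2004). Elastic demand was taken up by Karakostas and Kolliopoulos (2006), and later, with a continuously distributed VOT, by Wang and Huang (2013). For discrete classes with elastic demand, Clark *et al.* (2009, Proposition 1) showed that the required tolls do not in general exist.

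Theirs is the only proof of this result known to us. It starts from the uniqueness of the optimal link flows and demands. It then works through the complementarity conditions to show in turn that classes sharing a path have equal costs, that no path is shared, that classes on different paths have equal costs, and that only the highest VOT class travels.

In this paper we give a direct argument. Suppose two classes travel on one OD pair at equilibrium, and take a path used by the class with the lower VOT. If the path has no positive toll, its users do not pay for the delay they cause, and it is better to remove a few of them. If it has a positive toll, that toll weighs more heavily on the lower VOT class, whose marginal trip is therefore worth more in time units. It is then better to replace a few high VOT travellers by low VOT ones, which changes no link flow. In neither case is the equilibrium optimal.

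The first observation is the classical congestion externality (Pigou, 1920; Beckmann *et al.*, 1956). The comparison of two classes' costs on one path is the idea of Lemma 4 of Clark *et al.* (2009). Our contribution is to shorten the route to that comparison: a single exchange of travellers does the work of their first three lemmas, and makes the uniqueness analysis unnecessary. No result from the literature is assumed.

Section 2 describes the model. Section 3 gives the proof, relates it to the original statement, and shows by example why the hypotheses are needed. Section 4 concludes.

## 2. The Multiple User Class Problem with Elastic Demand

Consider a finite network with links $a\in A$, OD pairs $w\in W$ and user classes $k\in K$, where class $k$ has VOT $\beta_k>0$. Each OD pair has a finite set $P_w$ of paths, open to all classes, and each path is a non-empty set of links. A *flow* is a choice of numbers $f_p^k\ge 0$, one for each path and class. It determines the demands and aggregate link flows

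$$q_w^k=\sum_{p\in P_w}f_p^k,\qquad v_a=\sum_k\sum_{p\ni a}f_p^k .$$

Class $k$ *uses* $p$ if $f_p^k>0$, and *travels on* $w$ if $q_w^k>0$.

Link $a$ has travel time $t_a(v_a)$, and class $k$ has inverse demand function $g_w^k$ on OD pair $w$, in time units. We assume throughout that:

- **(A1)** each $t_a$ has a positive derivative at every $v>0$;
- **(A2)** each $g_w^k$ is continuous at every $q>0$.

**2.1. User Equilibrium.** Let $\tau_a$ be a money toll on link $a$, common to all classes. Write

$$T_p=\sum_{a\in p}t_a(v_a),\qquad \tau_p=\sum_{a\in p}\tau_a$$

for the time and toll on path $p$, so that its cost to class $k$ is $T_p+\tau_p/\beta_k$. A flow is a user equilibrium (UE) if, for each class, no path costs less than the inverse demand and every used path costs exactly that amount. Equivalently, for all $k$, $w$ and $p\in P_w$,

$$\beta_k\left(g_w^k(q_w^k)-T_p\right)\le\tau_p,\qquad\text{with equality if } f_p^k>0. \tag{1}$$

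These are conditions (5) of Clark *et al.* (2009), with the minimum OD costs eliminated.

**2.2. Time System Optimum.** A flow is a time system optimum (TSO) if it minimises total travel time less user benefit,

$$Z=\sum_a v_at_a(v_a)-\sum_w\sum_k\int_0^{q_w^k}g_w^k(x)\,dx. \tag{2}$$

If an integral diverges at zero, as it may for constant elasticity demand, its lower limit is replaced by a fixed positive number. A TSO is understood to have a finite value of $Z$.

Note that $Z$ depends only on the aggregate link flows and the class demands. Any flow that reproduces these quantities from a TSO is itself a TSO, however it divides the classes among paths. We therefore need only ask whether one flow can be both a TSO and a UE.

## 3. Non-existence of Common Money Tolls

**3.1. The General Network.** We first record what optimality says about two classes on one OD pair. Tolls play no part in this step.

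**Lemma 1.** *At a TSO, suppose that class $k$ uses $p\in P_w$ and that class $j$ travels on $w$. Write $g^k=g_w^k(q_w^k)$ and $g^j=g_w^j(q_w^j)$. Then*

$$T_p<g^k\le g^j .$$

*Proof.* Both changes below are feasible for small $\varepsilon>0$, so in each case the right derivative of $Z$ at $\varepsilon=0$ is non-negative.

Remove $\varepsilon$ units of class $k$ from $p$. The derivative is $g^k-T_p-\sum_{a\in p}v_at_a'(v_a)$. Every link of $p$ carries flow, so the sum is positive by (A1). Hence $g^k>T_p$.

Alternatively, on a path used by class $j$, replace $\varepsilon$ units of class $j$ by $\varepsilon$ units of class $k$. No aggregate link flow changes, so the derivative is $g^j-g^k$. Hence $g^j\ge g^k$. □

The main result now follows from the equilibrium condition on the single path $p$.

**Proposition 1.** *In any network satisfying (A1) and (A2), if a TSO is a UE under common money tolls, then all classes that travel on the same OD pair have the same VOT. Thus no common money tolls support a TSO at which two classes with different VOT travel on some OD pair.*

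*Proof.* Let classes $j$ and $k$ travel on $w$, and let $k$ use $p\in P_w$. By Lemma 1 and (1),

$$\beta_j\,(g^k-T_p)\;\le\;\beta_j\,(g^j-T_p)\;\le\;\tau_p\;=\;\beta_k\,(g^k-T_p).$$

Since $g^k-T_p>0$, we have $\beta_j\le\beta_k$. Interchanging $j$ and $k$ gives equality. □

The proof uses neither the sign of $\tau_p$ nor the fact that it is a sum over links. It therefore also rules out common subsidies and arbitrary common path tolls. Since only small changes of flow were made, it applies to local minima of $Z$ as well.

**3.2. Relation to the Original Statement.** Clark *et al.* (2009) state their proposition for strictly increasing travel times and strictly decreasing demand functions. They allow one exception, in which only the highest VOT class travels. We check that Proposition 1 assumes nothing beyond what their argument uses.

Their analysis differentiates both the travel times and the inverse demands, so (A2) holds in their setting. The uniqueness of the TSO, which their proof invokes, is obtained under $t_a''\ge0$. For a strictly increasing $t_a$ this gives

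$$t_a'(v)\ge \frac{t_a(v)-t_a(0)}{v}>0\qquad (v>0),$$

which is (A1). Positivity also enters their Lemma 2 directly, since the constant cancelled there is $\sum_{a\in p}v_at_a'(v_a)$.

Their Lemma 3 selects a used path for each of the two classes being compared, and their Lemma 4 applies this to a higher and a lower VOT class. It is thus taken for granted that both classes travel on the OD pair. Proposition 1 then gives their conclusion: wherever the highest VOT class travels at a TSO supported by common tolls, no class of lower VOT does.

In all their numerical examples, the integrals of the inverse demands diverge at zero. Finiteness of $Z$ then forces every class to travel on every OD pair, and Proposition 1 excludes common tolls with no exception.

**3.3. Two small examples.** If the original statement is read without these two implicit conditions, it is false. Both examples have two classes, with $\beta_1=1$ and $\beta_2=2$, strictly increasing travel times and strictly decreasing inverse demands.

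3.3.1. *1 Link Example.* Here we show that (A1) cannot be replaced by strict monotonicity alone. Take

$$t(v)=2+(v-1)^3,\qquad g^1(q)=g^2(q)=3-2q .$$

With class demands $x$ and $y$, and $v=x+y$,

$$Z=(v-1)^2\left(v^2-v+\tfrac12\right)+\tfrac12(x-y)^2-\tfrac12 .$$

As $v^2-v+\frac12>0$, the unique TSO is $x=y=\frac12$. At this flow the travel time and both inverse demands equal 2. Both classes travel, and yet the zero toll satisfies (1). This is possible because $t'(1)=0$.

3.3.2. *2 Link Example.* Here we show that it is not enough for two classes to travel somewhere in the network. Take two OD pairs, each served by its own link with $t(v)=1+v$. On OD pair $i\in\{1,2\}$, let class $i$ have inverse demand $4-q$ and the other class $1-q$. If their demands are $x$ and $y$ respectively, this pair contributes

$$\tfrac32(x-1)^2+2xy+\tfrac32y^2-\tfrac32$$

to $Z$. The unique minimum over $x,y\ge0$ is $x=1$, $y=0$, where the travel time is 2.

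Charge a toll of 1 on the first link and 2 on the second. On each link the travelling class has cost 3, equal to its inverse demand. The other class has cost at least 2, which exceeds its inverse demand of 1. So (1) holds, and common tolls support a TSO in which both classes travel. Keeping only the first OD pair gives a supported TSO in which only the *lowest* VOT class travels.

## 4. Conclusions and Further Work

Under (A1) and (A2), common money tolls cannot support a time system optimum at which classes of different VOT share an OD pair. At the optimum, the marginal trips of those classes must be worth the same amount of time, and more than the journey takes. The toll must make up the difference, and one sum of money cannot be worth the same positive amount of time to both classes.

The argument shows that some welfare is lost, but does not bound the loss. The question raised by Clark *et al.* (2009), of how close common tolls can come to the TSO, is not addressed here. With bounds on the curvature of $Z$, the two changes of flow in Lemma 1 may offer a starting point.
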